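# Multilevel Stein variational gradient descent can be polynomially slower than its single-level version: sharp mean-field bounds for the Brownian bridge kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost bounds of Alsup, Hartland, Peherstorfer, and Petra for multilevel Stein variational gradient descent assume one convergence rate for all levels. We show that without this uniformity the multilevel method can lose to the single-level method by an arbitrarily large power of the tolerance $\epsilon$. We consider the continuous-time mean-field flow on an interval with the Brownian bridge kernel. Let level $\ell$ have cost $s^{\gamma\ell}$, error $O(s^{-\alpha\ell})$, a uniformly bounded log-density, and a score with squared $L^2$ norm $O(s^{\sigma\ell})$. Under the remaining assumptions of those authors, the multilevel cost is $O(\epsilon^{-2(\gamma+\sigma)/\alpha})$. For every $\sigma\ge2\alpha$, we construct a smooth Bayesian inverse problem with uniformly convergent forward models that attains this bound, while the single-level cost is $O(\epsilon^{-2\gamma/\alpha}\log\epsilon^{-1})$. In a second example, whose models converge in $L^2$ but not uniformly, a polynomial loss persists for every schedule that spends at least a fixed time on each level. Both examples carry over to the Coulomb kernel on the torus in any dimension.

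## 1 Introduction

In a Bayesian inverse problem, the posterior is defined through a forward model that usually has to be discretized [11]. Each discretization gives a surrogate posterior, and accurate surrogates are expensive. It is therefore common to run a sampler on a cheap surrogate and to use the result as a warm start for a more accurate one.

The sampler studied here is Stein variational gradient descent (SVGD) [9], which in the mean-field limit is a gradient flow of the Kullback–Leibler (KL) divergence [8]. Exponential convergence of this flow is delicate. Duncan, Nüsken, and Szpruch [6] found obstructions for smooth kernels and identified a favorable one-dimensional kernel with a corner on the diagonal. Carrillo, Skrzeczkowski, and Warnett [4] proved exponential convergence for target-dependent kernels with quadratic Fourier decay. Chizat, Colombo, Colombo, and Fernández-Real [5] obtained it for the Coulomb kernel on the torus. These results concern a fixed target.

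Multilevel SVGD (MLSVGD) runs the flow on successively finer surrogates. Alsup, Venturi, and Peherstorfer [3] introduced it and improved the single-level cost bound by a logarithmic factor under exponential convergence. They anticipated larger gains when convergence is slower [3, Remark 2]. Alsup, Hartland, Peherstorfer, and Petra [2] extended the analysis to a general rate function, which must still be the same on all levels. A different multilevel method, for approximating the flow over finite times, is due to Weissmann and Zech [13]. Lower bounds matching the costs of multilevel optimization methods appear in [10, 12]. We are not aware of an earlier example in which MLSVGD is asymptotically more expensive than SVGD.

In this work, we ask whether the uniformity in [2] can be dropped. It is natural to hope so when SVGD converges exponentially for the exact posterior and for each surrogate, and the log-densities converge uniformly. For Langevin dynamics, uniformity then follows from the perturbation principle of Holley and Stroock [7]. For SVGD with the Brownian bridge kernel, the analogue on an interval of the Coulomb kernel, we prove the following.

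- For bounded log-densities that are constant on the outer quarters of the interval, a uniform rate exists exactly when the scores are bounded in $L^2$ (Proposition 1).
- In the favorable situation just described, and with all other assumptions of [2] satisfied, MLSVGD can cost more than SVGD by any power of $1/\epsilon$ (Theorem 1). The lower bound matches the upper bound of Proposition 2.
- In a second example, no choice of integration times above a fixed constant avoids a polynomial loss. If these times are also bounded, MLSVGD does not converge to the posterior (Theorem 2).

The cause is the warm start itself. Each surrogate potential has a low, narrow bump. Particles that start cold cross it before their density can respond. After a warm start, the density has a dip left by the previous level. The dip locks onto the new bump, nearly stops the flow of mass, and is sharpened in time for the next level. This resembles pinning in gradient flows of wiggly energies [1], although no result from that theory is used.

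Section 2 fixes the setting. Section 3 gives cost bounds with level-dependent rates. Section 4 constructs and analyzes the examples, and Section 5 concludes.

## 2 Preliminaries

Norms $\|\cdot\|_p$ refer to Lebesgue measure on $[0,1]$. A prime denotes a spatial derivative and a dot a time derivative. All potentials are smooth, and all initial densities are positive and $C^1$.

### 2.1 Bayesian inverse problems

We take a scalar observation equal to zero, with standard Gaussian noise. A prior $\pi_0$, a forward map $G$, and approximations $G^{(\ell)}$ give the posteriors
$$
\pi\propto e^{-G^2/2}\pi_0,\qquad \pi^{(\ell)}=Z_\ell^{-1}e^{-(G^{(\ell)})^2/2}\pi_0 .
$$
Accuracy is measured by $d_{\rm Hell}(\mu,\nu)^2=\frac12\int(\sqrt\mu-\sqrt\nu)^2$. We use the standard inequalities
$$
2d_{\rm Hell}^2\le \mathrm{KL}\le\chi^2,\qquad \mathrm{TV}\le\sqrt2\,d_{\rm Hell},\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}.
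$$
In particular, if $\mu\le2$ and $\frac12\le\nu\le2$, then
$$
\tfrac18\|\mu-\nu\|_2^2\le\mathrm{KL}(\mu\|\nu)\le2\|\mu-\nu\|_2^2. \tag{1}
$$

### 2.2 Stein variational gradient descent

Throughout, the kernel is $K(x,\xi)=\min(x,\xi)-x\xi$. For a target $\rho\propto e^{-V}$, mean-field SVGD is the equation $\partial_t\mu+(\mu v)'=0$ with
$$
v(x)=\int_0^1\big[\partial_\xi K(x,\xi)-K(x,\xi)V'(\xi)\big]\mu(\xi)\,d\xi
=\int_0^x\mu-x-\int_0^1K(x,\cdot)V'\mu . \tag{2}
$$
Thus $v(0)=v(1)=0$ and
$$
v'=\mu-p,\qquad p(x)=1+\int_0^1(\mathbf 1_{\xi>x}-\xi)V'(\xi)\mu(\xi)\,d\xi . \tag{3}
$$
With $h=\mu/\rho$ we have $v''=\rho h'$, and integration by parts gives
$$
\frac{d}{dt}\mathrm{KL}(\mu_t\|\rho)=-\|v_t'\|_2^2 . \tag{4}
$$
Let $D_t=\partial_t+v\partial_x$ be the derivative along particles. Let $X_t(q)$ be the quantile function of $\mu_t$, and set $J_t=\partial_qX_t=1/\mu_t(X_t)$. Then
$$
\dot X=v(X),\qquad D_t\mu=\mu(p-\mu),\qquad \dot J=1-p(X)J. \tag{5}
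$$

**Lemma 1.** *The flow has a unique global positive $C^1$ solution. If $\|V'\|_1\le\frac14$ and $\mu_0\le2$, then for all $t\ge0$,*
$$
\min(\min\mu_0,\tfrac12)\le\mu_t\le2,\qquad \tfrac12\le p\le\tfrac32 .
$$

*Proof.* Extend $V$ smoothly to $\mathbb R$. The quantile equation reads
$$
\dot X(q)=q-X(q)-(1-X(q))\int_0^qXV'(X)-X(q)\int_q^1(1-X)V'(X).
$$
Its right side is locally Lipschitz on $C^2[0,1]$, and it preserves $X(0)=0$ and $X(1)=1$. Differentiating in $q$ gives the last equation in (5), so $J$ stays positive. Both $p(X)$ and $\partial_q[p(X)]=-V'(X)$ are bounded. Hence $J$ and $\partial_qJ$ grow at most exponentially, and the solution is global.

Now let $\|V'\|_1\le\frac14$. As long as $\mu\le3$, (3) gives $p\le\frac74$, so (5) prevents $\mu$ from exceeding $2$. Then $|p-1|\le\frac12$, and (5) gives the lower bound. ∎

### 2.3 Multilevel Stein variational gradient descent

MLSVGD starts from $\mu_0$ and runs the flow with target $\pi^{(\ell)}$ for a time $T_\ell$, successively for $\ell=1,\dots,L$. Write $\mu^{(\ell)}$ for the density at the end of level $\ell$. The cost is $\sum_\ell c_\ell T_\ell$. We group the hypotheses of [2] as follows, with $s>1$ and $\alpha,\gamma>0$.

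**Assumption 1.** The cost per unit time is $c_\ell=c_0s^{\gamma\ell}$. (Only the upper bound is assumed in [2]. Lower bounds require equality up to constants.)

**Assumption 2.** For $\ell\ge1$, $\mathrm{KL}(\mu_0\|\pi^{(\ell)})\le k_0$ and $\mathrm{KL}(\pi^{(\ell)}\|\pi)\le k_1s^{-\alpha\ell}$. For $\ell\ge2$,
$$
\mathrm{KL}(\pi^{(\ell-1)}\|\pi^{(\ell)})\le k_2s^{-\alpha\ell},\qquad
R_\ell:=\int(\mu^{(\ell-1)}-\pi^{(\ell-1)})\log\frac{\pi^{(\ell-1)}}{\pi^{(\ell)}}\le k_3s^{-\alpha\ell}.
$$

**Assumption 3.** For $\ell,j\ge1$,
$$
\|G-G^{(\ell)}\|_{L^2(\pi_0)}\le b_0s^{-\alpha\ell},\quad \|G^{(\ell)}+G^{(j)}\|_{L^2(\pi_0)}\le b_1,\quad Z_\ell^{-1}\le b_2,\quad \mu^{(\ell)}\le b_3\pi_0 .
$$

**Assumption 4** (Assumption 5 of [2]). There is a decreasing function $r$ with $r(0)=1$ and $r(t)\to0$ such that, for every level and initial density, the flow satisfies $\mathrm{KL}(\nu_t\|\pi^{(\ell)})\le r(t)\,\mathrm{KL}(\nu_0\|\pi^{(\ell)})$.

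The *tolerance rule* of [2] chooses
$$
L=\Big\lceil\frac1\alpha\log_s\frac{2k_1}{\epsilon^2}\Big\rceil,\qquad
T_\ell=\min\{t\ge0:\mathrm{KL}(\mu_t\|\pi^{(\ell)})\le k_1s^{-\alpha\ell}\}, \tag{6}
$$
with time restarted on each level. It ensures $d_{\rm Hell}(\mu^{(L)},\pi)\le\epsilon$, and its cost is denoted by $c_{\rm ML}(\epsilon)$. Single-level SVGD uses only this level $L$ and stops when $d_{\rm Hell}(\mu_t,\pi^{(L)})\le\epsilon/2$. Its cost is $c_{\rm SL}(\epsilon)$.

Under Assumptions 1, 2, and 4, one has $c_{\rm ML}(\epsilon)=O(\epsilon^{-2\gamma/\alpha})$ [2, Proposition 4]. The version for inverse problems [2, Proposition 5] uses Assumption 3 in place of Assumption 2, with $k_1=\frac32b_0b_1b_2$.

## 3 Cost bounds with level-dependent rates

### 3.1 Convergence rate on one level

We first determine how the rate depends on the target. The idea of bounding the dissipation below by the $\chi^2$ divergence is also used in [4].

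**Proposition 1.** *Let $\rho\propto e^{-V}$ with $\|V\|_\infty\le B$. There are constants $c,C>0$, depending only on $B$, such that the following hold.*

*(i) Every solution satisfies*
$$
\mathrm{KL}(\nu_t\|\rho)\le \exp\Big(-\frac{ct}{1+\|V'\|_2^2}\Big)\mathrm{KL}(\nu_0\|\rho).
$$

*(ii) If $V'\not\equiv0$ is supported in $[\frac14,\frac34]$, then*
$$
\sup_{\nu_0\ne\rho}\frac{\mathrm{KL}(\nu_t\|\rho)}{\mathrm{KL}(\nu_0\|\rho)}\ge1-\frac{C\sqrt t}{\|V'\|_2}.
$$

*Proof.* (i) Put $h=\nu/\rho$, $\chi^2=\int(h-1)^2\rho$, and $F(x)=\int_0^x(\nu-\rho)$. Since $v''=\rho h'$,
$$
\int(F/\rho)'v'=-\int Fh'=\chi^2. \tag{7}
$$
Moreover, $(F/\rho)'=h-1+FV'/\rho$ and $\|F\|_\infty\le\chi$. The Cauchy–Schwarz inequality gives $\chi\le C(1+\|V'\|_2)\|v'\|_2$. Now use (4) and $\mathrm{KL}\le\chi^2$.

(ii) Let $g=1/\rho$ and $\omega=g'/\|g'\|_2^2$. The function $\omega g-\int_0^x\omega g'$ equals $0$ on $[0,\frac14]$ and $-1$ on $[\frac34,1]$. Let $f$ be this function minus its $\rho$-mean. Then $\rho f'=\omega'$ and $\varsigma^2:=\int f^2\rho\ge c$.

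Start from $\nu_0=(1+\zeta f)\rho$ and let $\zeta\downarrow0$, with $V$ and $t$ fixed. The initial divergence is $\zeta^2\varsigma^2/2+O(\zeta^3)$. By (4), we have $\|\nu_{t'}-\rho\|_1=O(\zeta)$ at all times $t'$, and $\int_0^t\|v'\|_2\le\zeta\varsigma\sqrt t$. Also,
$$
\Big|\frac d{dt}\int f\nu_t\Big|=\Big|-\int\omega v'+\int f'v\,(\nu_t-\rho)\Big|\le\big(\|g'\|_2^{-1}+O(\zeta)\big)\|v'\|_2 .
$$
Since $\int f\nu_0=\zeta\varsigma^2$, the variational formula for the KL divergence yields
$$
\mathrm{KL}(\nu_t\|\rho)\ge\zeta\int f\nu_t-\log\int e^{\zeta f}\rho\ge\frac{\zeta^2\varsigma^2}2-\frac{\zeta^2\varsigma\sqrt t}{\|g'\|_2}-O(\zeta^3).
$$
Divide by the initial divergence and use $\|g'\|_2\ge c\|V'\|_2$. ∎

Consider a hierarchy $\pi^{(\ell)}\propto e^{-V_\ell}$ with uniformly bounded potentials whose derivatives are supported in $[\frac14,\frac34]$. By Proposition 1, Assumption 4 holds if and only if $\sup_\ell\|V_\ell'\|_2<\infty$, and $r$ can then be taken exponential.

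### 3.2 Cost bound for MLSVGD

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that $\|V_\ell\|_\infty\le B$ and $\|V_\ell'\|_2^2\le Bs^{\sigma\ell}$ for some $\sigma\ge0$. Then the tolerance rule gives*
$$
T_\ell=O(s^{\sigma\ell}),\qquad c_{\rm ML}(\epsilon)=O\big(\epsilon^{-2(\gamma+\sigma)/\alpha}\big).
$$

*Proof.* We follow the recursion of [2, 3]. For $\ell\ge2$,
$$
\begin{aligned}
\mathrm{KL}(\mu^{(\ell-1)}\|\pi^{(\ell)})&=\mathrm{KL}(\mu^{(\ell-1)}\|\pi^{(\ell-1)})+\mathrm{KL}(\pi^{(\ell-1)}\|\pi^{(\ell)})+R_\ell\\
&\le(k_1s^\alpha+k_2+k_3)s^{-\alpha\ell}.
\end{aligned}
$$
On level $1$ the initial divergence is at most $k_0$. Each level therefore has to reduce the divergence by a bounded factor, which takes time $O(s^{\sigma\ell})$ by Proposition 1(i). Summing $c_\ell T_\ell$ up to the level $L$ in (6) proves the claim. ∎

Proposition 1(ii) does not show that this cost bound is sharp, because its slow initial densities are tailored to the target. We next show that MLSVGD can produce slow initial densities by itself, on a hierarchy where single-level SVGD is fast.

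## 4 Example: A hierarchy on which warm starts lock

### 4.1 Problem setup

Fix $s>1$, $\alpha,\gamma>0$, $\sigma\ge2\alpha$, and $\kappa\in\{0,\alpha/6\}$. Choose two smooth profiles:

- $\varphi$ is even and supported in $[-1,1]$, with $\varphi(0)=1$ and $\varphi'<0$ on $(0,1)$;
- $\psi$ is nondecreasing, equal to $0$ on $(-\infty,-1]$, and equal to $1$ on $[1,\infty)$.

For a small number $a>0$, define heights, widths, and biases by
$$
a_\ell=as^{-\kappa\ell},\quad w_\ell=a^{18}a_\ell^2s^{-\sigma\ell}\quad(\ell\ge0),\qquad
\beta_0=a^4,\quad\beta_\ell=a^9s^{-\alpha\ell}\quad(\ell\ge1).
$$
For $\ell\ge1$ they satisfy
$$
\sqrt{w_\ell}\le a\beta_\ell,\qquad \beta_\ell\le a_\ell^3/2,\qquad a_\ell^2/w_\ell=a^{-18}s^{\sigma\ell}. \tag{8}
$$
The potentials are
$$
W_\ell(x)=a_\ell\,\varphi\Big(\frac{x-1/2}{w_\ell}\Big),\qquad V_\ell(x)=W_\ell(x)+\beta_\ell\,\psi\Big(\frac{x-1/2}{w_\ell}\Big).
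$$
Their derivatives are supported in $I_\ell=[\frac12-w_\ell,\frac12+w_\ell]$. The inverse problem is
$$
\pi_0\propto e^{-V_0},\qquad G=\sqrt{2-2V_0},\qquad G^{(\ell)}=\sqrt{2-2V_0+2V_\ell}\quad(\ell\ge1). \tag{9}
$$
Its exact posterior $\pi$ is uniform, and $\pi^{(\ell)}\propto e^{-V_\ell}$. We also write $\pi^{(0)}=\pi_0$.

Unless stated otherwise, the constants $c$, $C$, and those in $O(\cdot)$ depend only on $s,\alpha,\sigma,\kappa,\varphi,\psi$. The number $a$ is chosen last and is sufficiently small in terms of these.

**Proposition 3.** *For every $\mu_0\le2$ and all integration times, problem (9) satisfies Assumptions 2 and 3 with $k_1=a^8/8=\frac32b_0b_1b_2$. Moreover,*
$$
\|V_\ell\|_\infty\le2a_\ell,\qquad \|V_\ell'\|_1\le3a_\ell,\qquad\|V_\ell'\|_2^2\le Ca^{-18}s^{\sigma\ell}.
$$

*Proof.* The displayed bounds follow from the definitions. Lemma 1 therefore keeps all densities below $2\le3\pi_0$, which gives $b_3=3$ and, by (1), a constant $k_0$.

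For $\ell\ge1$, (8) gives $\|V_\ell\|_2\le2\beta_\ell$. Hence
$$
\|\pi^{(\ell)}-1\|_2+\|\log\pi^{(\ell)}\|_2+\|G-G^{(\ell)}\|_{L^2(\pi_0)}\le C\beta_\ell. \tag{10}
$$
By (1) and Cauchy–Schwarz, the remaining two divergences in Assumption 2 are $O(\beta_\ell^2)$, and $R_\ell=O(\beta_\ell)$. Finally, $G^{(\ell)}=\sqrt2+O(a)$ and $Z_\ell=e^{-1}+O(a)$. We may thus take $b_1=b_2=3$ and $b_0=a^8/108$. ∎

For the exact posterior we have $v'=\mu-1$, so (4) gives $\mathrm{KL}(\mu_t\|\pi)\le e^{-t}\mathrm{KL}(\mu_0\|\pi)$. Each surrogate also has an exponential rate, by Proposition 1. Of the assumptions of [2], only the uniformity in Assumption 4 is missing.

The slow variable will be the excess mass in the left half of the interval,
$$
\Delta(\mu)=\int_0^{1/2}\mu-\frac12 .
$$
The integrals of $e^{-V_\ell}$ over the two halves are $\frac12+O(w_\ell)$ and $\frac12e^{-\beta_\ell}+O(w_\ell)$. Consequently,
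$$
\delta_\ell:=\Delta(\pi^{(\ell)})=\tfrac14\beta_\ell\,(1+O(a)),\qquad\ell\ge0. \tag{11}
$$
We abbreviate $H_\ell(\mu)=\mathrm{KL}(\mu\|\pi^{(\ell)})$.

### 4.2 Convergence of single-level SVGD

**Proposition 4.** *Let $\mu_0\le2$ and $\Delta(\mu_0)\ne0$. There is a constant $C$, which may depend on $\mu_0$ and $a$, such that the flow from $\mu_0$ with target $\pi^{(L)}$ satisfies*
$$
H_L(\mu_t)\le C\big(e^{-2t}+s^{-2\alpha L}\big)\qquad\text{for all }L\ge1,\ t\ge0 .
$$

*Proof.* In this proof constants may depend on $\mu_0$ and $a$. Write $V,I,w,\beta$ for the quantities on level $L$, and recall that $w\le\beta^2$. Since $H_L$ is bounded, it suffices to treat large $L$. Assume $\Delta(\mu_0)>0$. In the other case, left and right are exchanged.

Let $f(t)=\int V'\mu_t$. Because $\int V'=\beta$ and $\|V'\|_1\le\frac14$,
$$
|f(t)|\le2\beta+\operatorname{osc}_I\mu_t . \tag{12}
$$
Initially $\operatorname{osc}_I\mu_0\le Cw\le\beta$. Put $t_*=\log(1/(\Lambda\beta))$, where $\Lambda$ is a large constant. Consider the maximal initial subinterval of $[0,t_*]$ on which $|f|\le4\beta$.

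*Particles cross $I$ quickly.* The kernel is bounded by $\frac14$ and is $1$-Lipschitz, so the last integral in (2) is at most $2\beta$ in absolute value. With $g(q)=q-X_0(q)$, the quantile equation gives
$$
|X_t(q)-q+e^{-t}g(q)|\le2\beta,\qquad|\dot X_t(q)-e^{-t}g(q)|\le4\beta. \tag{13}
$$
If a convex combination of $q$ and $X_0(q)$ equals $\frac12$, then $g(q)>0$. Otherwise we would have $q\le\frac12\le X_0(q)$, contradicting $\Delta(\mu_0)>0$. By compactness, $g(q)\ge c$ whenever such a combination is sufficiently close to $\frac12$.

For large $L$ and $\Lambda$, (13) therefore gives
$$
v_t\ge ce^{-t}-4\beta\ge c\Lambda\beta/2\quad\text{on }I .
$$
Each particle crosses $I$ at most once, from left to right, and spends there a time at most $\vartheta=4w/(c\Lambda\beta)\le C\beta/\Lambda$.

*The density stays almost constant on $I$.* Suppose that particles $q_1,q_2$ lie in $I$ at time $t$. Then $|q_1-q_2|\le4w$, so their initial values of $J$ differ by at most $Cw$. Before time $t-\vartheta$ both were to the left of $I$, where $p$ is constant in space. During that period they obeyed the same equation $\dot J=1-pJ$ with $p>0$, so their difference did not grow. Afterwards it changed by at most $C\vartheta$, by Lemma 1. Hence
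$$
\operatorname{osc}_I\mu_t\le C(w+\vartheta)\le\beta
$$
when first $\Lambda$ and then $L$ is large. By (12), $|f|\le3\beta$, so the subinterval is all of $[0,t_*]$.

*The divergence decays.* By (3), $|p-1|\le C\beta$ outside $I$. Inside $I$ we have $|p-1|\le\frac12$, and each particle is there for a time at most $C\beta$. Integrating
$$
\frac d{dt}(J-1)=-(J-1)-(p-1)J
$$
gives $\|\mu_t-1\|_\infty\le C(e^{-t}+\beta)$ for $t\le t_*$. Together with (1) and (10), this proves the claim up to time $t_*$. For later times it follows from (4). ∎

### 4.3 Behavior of MLSVGD on one level

We split the divergence into a part that measures the masses of the two halves and a part that measures the shape within them. For $\mu\le2$, let $h=\mu/\pi^{(\ell)}$. On each half of the interval, let $\bar h$ be the $\pi^{(\ell)}$-average of $h$ over that half. Set
$$
Q_\ell(\mu)=\int\mu\log(h/\bar h)\ge0 .
$$
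Then $H_\ell-Q_\ell$ is the divergence between Bernoulli laws with parameters $\frac12+\Delta(\mu)$ and $\frac12+\delta_\ell$. Taylor's formula gives
$$
H_\ell(\mu)=2(1+O(a))\,(\Delta(\mu)-\delta_\ell)^2+Q_\ell(\mu)\qquad\text{if }|\Delta(\mu)|\le a. \tag{14}
$$
Conditioned on either half, both $\pi^{(\ell-1)}$ and $\pi^{(\ell)}$ have density $2+O(w_{\ell-1})$ outside $I_{\ell-1}$. Inside it, their densities are bounded above and below. Therefore
$$
|Q_\ell(\mu)-Q_{\ell-1}(\mu)|\le Cw_\ell. \tag{15}
$$

Given constants $\eta>0$ and $M\ge1$, call a density $\mu\le2$ *locked at level $\ell$* if
$$
\|\mu-1+W_\ell\|_\infty\le\eta a_\ell,\qquad Q_\ell(\mu)\le Mw_\ell .
$$
The next proposition shows that this property passes from one level to the next and restricts the flow of mass.

**Proposition 5.** *There are constants $\eta,M,\tau_0$, independent of $a$ and $\ell$, such that the following holds for small $a$ and every $\ell\ge1$. Let $\nu_0$ be locked at level $\ell-1$, with $H_\ell(\nu_0)\le a_\ell^6/2$. Let $\nu_t$ be the flow with target $\pi^{(\ell)}$. Then:*

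*(i) for $0\le t_1\le t_2$,*
$$
|\Delta(\nu_{t_2})-\Delta(\nu_{t_1})|\le Cw_\ell+\frac C{a_\ell}\sqrt{w_\ell\,(t_2-t_1)\,H_\ell(\nu_{t_1})}\,;
$$

*(ii) $Q_\ell(\nu_t)\le Cw_\ell$ for all $t\ge0$;*

*(iii) $\nu_t$ is locked at level $\ell$ for all $t\ge\tau_0$.*

*Proof.* Write $A=a_\ell$, and drop the index $\ell$ from $w,\beta,V,W,I$. Note that $a_{\ell-1}\le CA$ and $w_{\ell-1}\le Cw$. By (4), Pinsker's inequality, (8), and (11), the function $\Delta(t)=\Delta(\nu_t)$ satisfies $|\Delta(t)|\le A^3$ at all times.

We compare $\nu_t$ with the profile $1-m_t$, which is even about $\frac12$:
$$
m_t=e^{-t}W_{\ell-1}+(1-e^{-t})W,\qquad z_t=\nu_t-1+m_t .
$$
Step 1 fixes a constant $\eta_1\le1$, and Step 3 chooses $\eta$ much smaller than $\eta_1$. Until then, we work on the maximal initial time interval on which $\|z_t\|_\infty\le\eta_1A$, and constants do not depend on $\eta$ or $\eta_1$.

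On this interval $\nu=1+O(A)$. Replacing the density by $1$ in (3) gives $1-V+\int V$, with an error $O(A^2)$. Thus, uniformly in space,
$$
p=1-W+O(A^2),\qquad v'=O(A). \tag{16}
$$

*Step 1: The velocity at the center is strongly damped.* Put $u(t)=v_t(\frac12)$ and $\Phi=K(\frac12,\cdot)V'$. The function $\Phi$ is Lipschitz and supported in $I$. By (2) and the continuity equation,
$$
u=\Delta-\int\Phi\nu,\qquad\dot\Delta=-\nu(\tfrac12)\,u . \tag{17}
$$
Differentiating gives the exact equation
$$
\dot u=-\big(\nu(\tfrac12)+S\big)u-N,\qquad S=\int\Phi'\nu,\qquad N=\int\Phi'\nu\,(v-u). \tag{18}
$$
Since $K(\frac12,\xi)=\frac14-\frac12|\xi-\frac12|$, we have
$$
\|\Phi\|_1\le CA,\qquad\|\Phi'\|_1\le \frac{CA}{w},\qquad\Big\|\Phi'-\frac{W''}4\Big\|_1\le C\Big(A+\frac\beta w\Big)\le \frac{CA^3}w .
$$
As $\int\Phi'=0$, it follows that
$$
S=\int\Phi'(z-m)\ge\frac14\int W'm'-C(\eta_1+A^2)\frac{A^2}w .
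$$
For $j\in\{\ell-1,\ell\}$, the sign condition on $\varphi'$ gives
$$
\int W'W_j'=\frac{Aa_j}{w_j}\int_{-1}^1\varphi'(\xi)\,\varphi'(\xi w/w_j)\,d\xi\ge \frac{cA^2}w .
$$
The constant is uniform because $w/w_j$ is either $1$ or $s^{-\sigma-2\kappa}$. The same bound holds for $\int W'm'$, which is a convex combination of these two integrals. Fixing $\eta_1$ small, we obtain for small $a$ that
$$
S\ge cA^2/w\ge2. \tag{19}
$$

*Step 2: The velocity at the center is small.* On $I$ we have $|v-u|\le CAw$, by (16). Replacing $\nu$ by $1$ in $N$ therefore causes an error $O(A^3)$. Integration by parts, (3), and (17) give
$$
N=-\int\Phi v'+O(A^3)=u-\Delta+\int\Phi p+O(A^3).
$$
The function $K(\frac12,\cdot)W'$ is odd about $\frac12$. Hence $\int\Phi g=O(\beta\|g\|_\infty)$ for every function $g$ that is even about $\frac12$. Taking $g=1-W$ and using (16), we find $N=u+O(A^3)$. Taking $g=1-m_0$ in (17), we find $|u(0)|\le C(\eta+A)A^2$.

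Equation (18) now reads $\dot u=-(S+\nu(\frac12)+1)u+O(A^3)$. By (19),
$$
|u(t)|\le C(\eta+A)A^2e^{-cA^2t/w}+CAw. \tag{20}
$$

*Step 3: The density follows the profile.* By (5), (16), and $\partial_tm=W-m$,
$$
D_tz=\nu(p-\nu)+W-m+vm'=-z+vm'+O(A^2).
$$
The function $m'$ is supported in $I_{\ell-1}$ and bounded by $CA/w$. On that interval $|v|\le|u|+CAw$. Thus
$$
|D_tz+z|\le C(A/w)|u|+CA^2 .
$$
Integrate along particles, using (20) and $cA^2/w\ge2$. This gives
$$
\|z_t\|_\infty\le C_*(\eta e^{-t}+A)A .
$$
Choose $\eta$ so that $C_*\eta\le\eta_1/4$ and $s^\kappa\eta\le\eta_1/4$. For small $a$, the right side is at most $\eta_1A/2$. The time interval under consideration is therefore $[0,\infty)$. Furthermore,
$$
\|\nu_t-1+W\|_\infty\le C(e^{-t}+A)A\le\eta A\qquad(t\ge\tau_0),
$$
provided that $\tau_0$ is large and $a$ is small. This is the first condition in (iii).

*Step 4: Little mass crosses the center.* On $I$ we also have $|v-u|\le\sqrt w\,\|v'\|_2$. Hence $|N|\le CAw^{-1/2}\|v'\|_2$. By (18) and (19),
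$$
\frac{cA^2}w\int_{t_1}^{t_2}|u|\,dt\le|u(t_1)|+\frac{CA}{\sqrt w}\int_{t_1}^{t_2}\|v'\|_2\,dt .
$$
Here $|u(t_1)|\le CA^2$ by (20). By (4), the last integral is at most $\sqrt{(t_2-t_1)H_\ell(\nu_{t_1})}$. Since $|\dot\Delta|\le2|u|$, part (i) follows.

*Step 5: Each half relaxes at a rate independent of the level.* Write $\rho=\pi^{(\ell)}$, $\bar\chi^2=\int(h-\bar h)^2\rho$, and $F(x)=\int_0^x(h-\bar h)\rho$. As in (7),
$$
\bar\chi^2=\int(F/\rho)'v',\qquad(F/\rho)'=h-\bar h+FV'/\rho .
$$
Now $F$ vanishes at $\frac12$ as well as at the endpoints, so $|F|\le C\sqrt w\,\bar\chi$ on $I$. Since $\|V'\|_2\le CA/\sqrt w$, we obtain $\bar\chi\le C\|v'\|_2$. The inequality $\log x\le x-1$ and the bound $\bar h\ge\frac12$ then give
$$
Q_\ell\le\int\frac{(h-\bar h)^2}{\bar h}\rho\le C\|v'\|_2^2 .
$$
The Bernoulli divergence $H_\ell-Q_\ell$ has a time derivative bounded in absolute value by $C|u|$. Thus (4) implies $\dot Q_\ell\le-cQ_\ell+C|u|$. By (15) and (20),
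$$
Q_\ell(\nu_t)\le C_1(M+1)e^{-ct}w+C_2w,
$$
where $C_1,C_2$ do not depend on $M$. Take $M=C_2+1$, and enlarge $\tau_0$ so that $C_1(M+1)e^{-c\tau_0}\le1$. This proves (ii) and completes (iii). ∎

### 4.4 Costs of MLSVGD

We begin with the algorithm exactly as it is analyzed in [2]. In the two theorems, the implied constants may depend on the problem and the initial density, but not on $\ell$ or $\epsilon$.

**Theorem 1.** *Let $s>1$, $\alpha,\gamma>0$, and $\sigma\ge2\alpha$, with costs as in Assumption 1. Consider problem (9) with $\kappa=\alpha/6$ and sufficiently small $a$, and start from the prior. Then $G^{(\ell)}\to G$ uniformly, and Assumptions 2 and 3 hold with $k_1=a^8/8$. The tolerance rule (6) gives $T_\ell\asymp s^{\sigma\ell}$, and as $\epsilon\to0$,*
$$
c_{\rm ML}(\epsilon)\asymp\epsilon^{-2(\gamma+\sigma)/\alpha},\qquad c_{\rm SL}(\epsilon)=O\big(\epsilon^{-2\gamma/\alpha}\log\epsilon^{-1}\big).
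$$

*Proof.* The assumptions and the uniform convergence follow from Proposition 3. The upper bounds for MLSVGD follow from Proposition 2.

For single-level SVGD, we have $\Delta(\pi_0)>0$ by (11), and $s^{-2\alpha L}$ is of order $\epsilon^4$. Proposition 4 therefore bounds the integration time by $\log\epsilon^{-1}$ plus a constant.

It remains to bound $T_\ell$ from below, for which we again use constants independent of $a$. Put $d_\ell=\frac14a^4s^{-\alpha\ell/2}$. The tolerance on level $\ell\ge1$ is $2d_\ell^2$, and $\beta_\ell+\sqrt{w_\ell}\le Ca\,d_\ell$. We prove by induction that $\mu^{(\ell)}$ is locked at level $\ell$ and that
$$
|\Delta(\mu^{(\ell)})|=d_\ell\,(1+O(a)). \tag{21}
$$
For $\mu^{(0)}=\pi_0$, this follows from $\pi_0=1-W_0+O(a^2)$, from $Q_0(\pi_0)=0$, and from (11).

Assume the claim for $\ell-1$. By (14) and (15),
$$
H_\ell(\mu^{(\ell-1)})=2d_{\ell-1}^2(1+O(a)).
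$$
For small $a$, this exceeds $2d_\ell^2$ and is less than $a_\ell^6/2=a^6s^{-\alpha\ell}/2$. Proposition 5 applies, and the level ends when $H_\ell$ equals $2d_\ell^2$. Part (ii) and (14) then give (21), with a constant that does not depend on the one at the previous level.

Since $d_{\ell-1}=s^{\alpha/2}d_\ell$, the value of $\Delta$ changes by at least $cd_\ell$ during the level. Part (i) gives
$$
cd_\ell\le Cw_\ell+Cd_\ell\sqrt{w_\ell T_\ell}/a_\ell .
$$
The first term on the right can be absorbed into the left side. Therefore
$$
T_\ell\ge c\,a_\ell^2/w_\ell=c\,a^{-18}s^{\sigma\ell}.
$$
For small $a$ this exceeds $\tau_0$, so part (iii) closes the induction. The last level alone now gives the lower bound on $c_{\rm ML}$. ∎

Because $\sigma$ is arbitrary, the other assumptions of [2], even together with exponential convergence for the posterior and for each surrogate, imply no cost exponent that depends only on $\alpha$ and $\gamma$.

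The next result shows that the loss is not peculiar to the tolerance rule or to starting from the prior. Some restriction on the times is necessary, since $T_1=\dots=T_{L-1}=0$ is single-level SVGD. We now take $\kappa=0$. The forward models then converge in $L^2$ and at every point except $\frac12$, and their uniform error is $O(a)$.

**Theorem 2.** *Let $s>1$, $\alpha,\gamma>0$, and $\sigma\ge2\alpha$, with costs as in Assumption 1. Consider problem (9) with $\kappa=0$ and sufficiently small $a$. Let $\mu_0\le2$ be any positive $C^1$ density with $\Delta(\mu_0)\ne0$. There is $\tau>0$ such that the following hold.*

*(i) Among all $L$ and all times $T_1,\dots,T_L\ge\tau$ with $d_{\rm Hell}(\mu^{(L)},\pi)\le\epsilon$, the infimum of the cost is of exact order $\epsilon^{-(\gamma+\sigma)/\alpha}$ as $\epsilon\to0$.*

*(ii) For every bounded sequence of times $T_\ell\ge\tau$, one has $\inf_Ld_{\rm Hell}(\mu^{(L)},\pi)>0$.*

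*(iii) Single-level SVGD on a suitable level reaches accuracy $\epsilon$ at cost $O(\epsilon^{-\gamma/\alpha}\log\epsilon^{-1})$.*

*Proof.* Part (iii) follows from Proposition 4 and (10), with $s^{-\alpha L}$ a small multiple of $\epsilon$.

*The first level creates the lock.* On level $1$, Proposition 1 gives $\mu_t\to\pi^{(1)}$ in $L^1$. By (2) and (3), $v\to0$ and $p\to\pi^{(1)}$ uniformly. For $h=\mu_t/\pi^{(1)}$, it follows that
$$
D_t\log h=p-\mu_t+vV_1'=-\pi^{(1)}(h-1)+o(1),
$$
uniformly in space. By Lemma 1, $h$ is bounded above and away from zero, so $h\to1$ uniformly. Since $\pi^{(1)}=1-W_1+O(a^2)$, we can choose $\tau\ge\tau_0$ so that $T_1\ge\tau$ implies
$$
\mu^{(1)}\text{ is locked at level }1,\qquad H_1(\mu^{(1)})\le a^8,\qquad\Delta(\mu^{(1)})\ge(1-a)\delta_1 .
$$

*The lock persists.* The divergence does not increase within a level. By (10), switching to level $\ell\ge2$ increases it by at most $C\beta_\ell$. It thus remains below $a^8+Ca^9\le a^6/2$. By induction, Proposition 5 applies on every level $\ell\ge2$.

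*Coarse levels cannot produce the correct masses.* We claim that throughout each level $\ell\ge2$,
$$
\Delta\ge(1-Ca)\delta_\ell\ge\beta_\ell/5. \tag{22}
$$
By (11) and the bound at the end of the previous level, the level starts with $\Delta\ge\delta_\ell$. If $\Delta$ ever equals $\delta_\ell$, then $H_\ell\le Cw_\ell$ at that time, by Proposition 5(ii). This bound persists for the rest of the level, by (4). Pinsker's inequality then gives $|\Delta-\delta_\ell|\le C\sqrt{w_\ell}\le Ca\delta_\ell$, which proves (22).

*Fine levels move mass slowly.* Suppose that $d_{\rm Hell}(\mu^{(L)},\pi)\le\epsilon$, so that $\Delta(\mu^{(L)})\le2\epsilon$. For small $\epsilon$ we have $\Delta(\mu^{(1)})>4\epsilon$. There is therefore a time interval after level $1$ during which $\Delta$ passes from $4\epsilon$ to $2\epsilon$ and stays between these values.

Let $\ell_\epsilon$ be the first level with $\beta_\ell\le20\epsilon$. By (22), only levels $\ell\ge\ell_\epsilon$ are active during this interval. By (14) and Proposition 5(ii), $H_\ell\le C\epsilon^2$ there. Summing Proposition 5(i) over these levels gives
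$$
2\epsilon\le C\sum_{\ell\ge\ell_\epsilon}w_\ell+\frac{C\epsilon}a\sum_{\ell=\ell_\epsilon}^L\sqrt{w_\ell T_\ell}.
$$
The first sum is $O(\epsilon^2)$, by (8). For small $\epsilon$, we conclude that
$$
ca\le\sum_{\ell=\ell_\epsilon}^L\sqrt{w_\ell T_\ell}\le\Big(\sum_{\ell=1}^Lc_\ell T_\ell\Big)^{1/2}\Big(\sum_{\ell\ge\ell_\epsilon}\frac{w_\ell}{c_\ell}\Big)^{1/2}. \tag{23}
$$
The last sum is of order $s^{-(\gamma+\sigma)\ell_\epsilon}\asymp\epsilon^{(\gamma+\sigma)/\alpha}$. This proves the lower bound in (i). If the times are bounded, the first sum in (23) tends to zero as $\epsilon\to0$, uniformly in $L$. Sufficiently small errors are then impossible, which proves (ii).

*The lower bound is attained.* Take $T_\ell=\Lambda s^{\sigma\ell}$ with $\Lambda\ge\tau$ large, and put $e_\ell=\|\mu^{(\ell)}-\pi^{(\ell)}\|_2$. Proposition 1(i), (1), and (10) give
$$
e_\ell\le\tfrac12s^{-\alpha}(e_{\ell-1}+C\beta_{\ell-1}),\qquad\ell\ge2 .
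$$
Thus the error after level $L$ is at most a constant times $s^{-\alpha L}$, and the cost is of order $s^{(\gamma+\sigma)L}$. ∎

**Remark 1.** Both examples carry over to the torus $(\mathbb R/2\mathbb Z)^d$ for every $d$. Use normalized Lebesgue measure and the Coulomb kernel, that is, the mean-zero Green's function of the negative Laplacian. Take $\mu_0$ constant near the endpoints, as $\pi_0$ is, and extend all data as even functions of the first coordinate. The velocity then has only a first component, which is odd, periodic, and satisfies $v''=\mu'+\mu V'$. It vanishes at $0$ and $1$, so it agrees with (2). The extended solutions have the same divergences, integration times, and costs.

## 5 Conclusion

For mean-field SVGD with the Brownian bridge kernel, the uniform rate assumed in [2] cannot be replaced by exponential convergence for the posterior and for each surrogate, even when the forward models converge uniformly. If the squared $L^2$ norms of the scores grow like $s^{\sigma\ell}$, the cost exponent increases by at most $2\sigma/\alpha$. For every $\sigma\ge2\alpha$ this increase is attained on a problem where single-level SVGD does not suffer it. The examples use a nonsmooth kernel, continuous time, and the mean-field limit. They make no claim about the Gaussian-kernel particle experiments in [2], and whether locking occurs in that setting remains to be studied.
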